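\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A Short Proof that KKT Conditions Leave Finite\\ RLT and SDP-RLT Bounds Unchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\Yildirim{} proved that adding the KKT conditions to a quadratic program changes neither its RLT bound, provided that this bound is finite, nor its SDP-RLT bound, provided that this bound is finite and attained. We give one short proof of both theorems. Each feasible solution of either relaxation is the Gram matrix of a feasible solution of an ordinary quadratic program, in which scalars are replaced by vectors and the nonnegative half-line by a self-dual polyhedral cone. The KKT conditions of that program give all the constraints of the strengthened relaxation. The argument uses no semidefinite duality, Slater point, or facial reduction. It also removes the attainment hypothesis, and we show by an example that this hypothesis is a real restriction.

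\medskip
\noindent\textbf{Keywords:} Quadratic programming; RLT relaxation; Semidefinite relaxation; KKT conditions; Self-dual cones

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20, 90C22, 90C26, 90C46
\end{abstract}

\section{Introduction}\label{Sec1}

The subject of this paper is the quadratic program
\begin{equation}\tag{$\mathsf{QP}$}\label{QP}
\min_{x\in\R^n}\left\{\mathsf{q}(x)=\tfrac12 x^\top Qx+c^\top x:\ G^\top x\le g,\quad H^\top x=h\right\},
\end{equation}
with data $Q=Q^\top\in\R^{n\times n}$, $c\in\R^n$, $G\in\R^{n\times m}$, $g\in\R^m$, $H\in\R^{n\times p}$, and $h\in\R^p$. The function $\mathsf{q}$ need not be convex, and the feasible region need not be bounded.

Two standard lower bounds for \eqref{QP} are the RLT bound $\nu^*_{\mathsf{R}}$, which is the value of a linear program, and the SDP-RLT bound $\nu^*_{\mathsf{SR}}$, which is the value of a semidefinite program. One can also append the KKT conditions to \eqref{QP} before relaxing it, which gives values $\nu^*_{\mathsf{R+}}\ge\nu^*_{\mathsf{R}}$ and $\nu^*_{\mathsf{SR+}}\ge\nu^*_{\mathsf{SR}}$. \Yildirim~\cite[Theorems 1 and 2]{Y25} showed that the first inequality is an equality if $\nu^*_{\mathsf{R}}$ is finite, and that the second is an equality, with $\nu^*_{\mathsf{SR+}}$ attained, if $\nu^*_{\mathsf{SR}}$ is finite and attained. A standing assumption in~\cite{Y25} is that $H$ has rank $p<n$ and that some feasible point satisfies $G^\top x<g$.

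We make three contributions.
\begin{enumerate}
\item We prove both theorems by one argument, which relies only on the KKT theorem for linear constraints and on basic properties of polyhedral cones (see Propositions~\ref{gram} and~\ref{factor} and Theorem~\ref{main}).
\item We place no assumption on the constraints. With one application of the Frank--Wolfe theorem, the same argument also covers finite SDP-RLT bounds that are not attained (see Theorem~\ref{main}).
\item We exhibit an instance with such a bound (see Example~\ref{ex}).
\end{enumerate}

Sections~\ref{lit} and~\ref{notation} cover earlier work and notation. Section~\ref{Sec2} defines the four relaxations. Section~\ref{Sec3} relates them to quadratic programs with vector variables, and Section~\ref{Sec4} deduces the main theorem. Some final comments appear in Section~\ref{Sec5}.

\subsection{Literature Review}\label{lit}

The reformulation-linearization technique (RLT) is developed in~\cite{SA99}, and the semidefinite constraint goes back to Shor~\cite{Shor87}. For box constraints, Burer and Chen~\cite{BC11} showed that certain semidefinite relaxations of the optimality conditions are equivalent to the Shor relaxation.

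The closest work is~\cite{Y25}, which contains the only proofs of the two theorems that we know of. Those proofs start from an optimal dual solution of the relaxation, use it to write down seven new blocks of variables, and verify the constraints by expansion, once for each relaxation. In the semidefinite case, the dual solution is obtained through facial reduction, a Slater point of the reduced problem, and conic duality, and further complementarity relations must then be derived. We avoid these steps by taking the multipliers from a linearly constrained problem, so that the dual of a relaxation is never formed.

Two of our ingredients are known. The first is to treat a semidefinite program as a problem about vectors and their Gram matrix, as in Goemans and Williamson~\cite{GW95} and Burer and Monteiro~\cite{BM03}. The second is that a cone contained in its dual can be enlarged to a self-dual cone, a fact that goes back to Barker and Foran~\cite{BF76}. Gouveia and Louren\c{c}o~\cite[Proposition 4.13]{GL23} give a polyhedral version and use it to factor doubly nonnegative matrices. Our Lemma~\ref{completion} is therefore not new. Its proof is the conic form of Jensen's orthant-by-orthant construction~\cite[Corollary 7.3]{J21}, which is similar to the generalized B\"uckner completion of convex bodies~\cite{MS12}. What we add is the step of optimizing over the self-dual cone, which places the multipliers in the same cone as the slacks.

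\subsection{Notation}\label{notation}

We keep the notation of~\cite{Y25} where possible. Thus $\cS^n$ is the space of symmetric $n\times n$ matrices, $\langle A,B\rangle=\trace(A^\top B)$, the relation $\ge$ is entrywise, and $\succeq$ is the semidefinite order. If $m=0$ or $p=0$, the corresponding blocks are absent. Optimal values are infima, with value $+\infty$ for infeasible problems.

The dual of a cone $\sC\subseteq\R^r$ is $\sC^*=\{v\in\R^r: u^\top v\ge0\text{ for all }u\in\sC\}$. We write $\sC^m$ for the set of $r\times m$ matrices whose columns all lie in $\sC$. Recall that a convex cone is polyhedral if and only if it is finitely generated. Sums, intersections, Cartesian products, and duals of polyhedral cones are polyhedral, and $\sC^{**}=\sC$ for polyhedral $\sC$ (see~\cite[Sections 14 and 19]{R70}).

\section{Optimality Conditions and Relaxations}\label{Sec2}

This section states the two classical theorems that we use and defines the problems to be compared.

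\subsection{Optimality Conditions}

Since the constraints of \eqref{QP} are linear, the KKT theorem holds for all data: for every minimizer $x$, there are $y\in\R^m$ and $z\in\R^p$ with
\begin{equation}\label{kkt}
Qx+c+Gy+Hz=\zero,\qquad y\ge\zero,\qquad y^\top(g-G^\top x)=0.
\end{equation}
The \emph{complementarity formulation} consists of \eqref{QP}, the conditions \eqref{kkt}, and their consequence $x^\top Qx+c^\top x+g^\top y+h^\top z=0$.

The Frank--Wolfe theorem~\cite{FW56} states that a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there. We need it only to go beyond the theorems of~\cite{Y25}.

\subsection{RLT and SDP-RLT Relaxations}

The RLT relaxation of \eqref{QP} is
\begin{equation}\tag{$\mathsf{R}$}\label{R}
\nu^*_{\mathsf{R}}=\inf_{x\in\R^n,\,X\in\cS^n}\left\{\tfrac12\langle Q,X\rangle+c^\top x:\ \text{\eqref{eq} and \eqref{ineq} hold}\right\},
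\end{equation}
where the constraints are
\begin{gather}
H^\top x=h,\qquad H^\top X=h\,x^\top,\label{eq}\\
g-G^\top x\ge\zero,\qquad G^\top XG-G^\top x\,g^\top-g\,x^\top G+g\,g^\top\ge\zero.\label{ineq}
\end{gather}
The SDP-RLT relaxation is
\begin{equation}\tag{$\mathsf{SR}$}\label{SR}
\nu^*_{\mathsf{SR}}=\inf\left\{\tfrac12\langle Q,X\rangle+c^\top x:\ (x,X)\text{ is \eqref{R}-feasible},\ \begin{bmatrix}1&x^\top\\x&X\end{bmatrix}\succeq\zero\right\}.
\end{equation}

\subsection{Relaxations of the Complementarity Formulation}

We collect the variables of these relaxations in one symmetric matrix,
\[
M=\begin{bmatrix}
1&x^\top&y^\top&z^\top\\
x&X&M_{xy}&M_{xz}\\
y&M_{xy}^\top&Y&M_{yz}\\
z&M_{xz}^\top&M_{yz}^\top&Z
\end{bmatrix}\in\cS^{1+n+m+p},
\]
and say that $M$ \emph{extends} $(x,X)$. The RLT relaxation of the complementarity formulation is
\begin{equation}\tag{$\mathsf{R+}$}\label{Rp}
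\nu^*_{\mathsf{R+}}=\inf_M\left\{\tfrac12\langle Q,X\rangle+c^\top x:\ \text{\eqref{ineq} and \eqref{peq}--\eqref{pobj} hold}\right\},
\end{equation}
where
\begin{gather}
\begin{bmatrix}h&-H^\top&\zero&\zero\\ c&Q&G&H\end{bmatrix}M=\zero,\label{peq}\\
y\ge\zero,\qquad Y\ge\zero,\qquad y\,g^\top-M_{xy}^\top G\ge\zero,\label{pineq}\\
\diag\left(y\,g^\top-M_{xy}^\top G\right)=\zero,\label{pdiag}\\
\langle Q,X\rangle+c^\top x+g^\top y+h^\top z=0.\label{pobj}
\end{gather}
These are exactly the fifteen constraints listed in~\cite[Section 3.2]{Y25}. The first block row of \eqref{peq} consists of constraints 2, 3, 6, and 7 in that list, so it includes \eqref{eq}. The second consists of constraints 5, 8, 9, and 10. The other seven appear above individually. Finally, the SDP-RLT relaxation of the complementarity formulation is
\begin{equation}\tag{$\mathsf{SR+}$}\label{SRp}
\nu^*_{\mathsf{SR+}}=\inf\left\{\tfrac12\langle Q,X\rangle+c^\top x:\ M\text{ is \eqref{Rp}-feasible},\ M\succeq\zero\right\}.
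\end{equation}
In~\cite{Y25}, the two semidefinite constraints are written in their equivalent Schur complement form.

\section{Vector Quadratic Programs}\label{Sec3}

In this section, we replace each variable of \eqref{QP} by a vector in $\R^r$. Choose a matrix $J\in\cS^r$, a polyhedral cone $\sK\subseteq\R^r$, and a vector $e$ such that
\begin{equation}\label{adm}
J^2=I,\qquad \sK^*=J\sK,\qquad e\in\sK,\qquad e^\top Je=1.
\end{equation}
The second condition says that $\sK$ is self-dual for the bilinear form $u^\top Jv$. In particular,
\begin{equation}\label{pos}
u^\top Jv\ge0\qquad\text{for all }u,v\in\sK.
\end{equation}
The associated \emph{vector quadratic program} is
\begin{equation}\tag{$\mathsf{VQP}$}\label{VQP}
\min_{U\in\R^{r\times n}}\left\{\tfrac12\langle Q,U^\top JU\rangle+c^\top U^\top Je:\ e\,g^\top-UG\in\sK^m,\quad UH=e\,h^\top\right\}.
\end{equation}
For $r=1$, $J=e=1$, and $\sK=[0,\infty)$, this is \eqref{QP}. In every case it is an ordinary quadratic program in the entries of $U$, because $\sK$ is polyhedral. We will take $J=I$ for \eqref{SR} and an indefinite $J$ for \eqref{R}.

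\subsection{From Vector Programs to Relaxations}

We first show that Gram matrices of feasible solutions satisfy the original relaxations, and that Gram matrices of minimizers together with their multipliers satisfy the strengthened ones.

\begin{proposition}\label{gram}
Assume \eqref{adm}, let $U$ be \eqref{VQP}-feasible, and set
\begin{equation}\label{xX}
x=U^\top Je,\qquad X=U^\top JU.
\end{equation}
\begin{enumerate}
\item[(i)] The pair $(x,X)$ is \eqref{R}-feasible and has the same objective value as $U$.
\item[(ii)] If $U$ is optimal for \eqref{VQP}, then some \eqref{Rp}-feasible $M$ extends $(x,X)$.
\end{enumerate}
If $J=I$, the same statements hold for \eqref{SR} and \eqref{SRp}.
\end{proposition}

\begin{proof}
(i) The objective values agree by definition. Multiplying $H^\top U^\top=h\,e^\top$ on the right by $Je$ and by $JU$ gives \eqref{eq}. Let $S=e\,g^\top-UG\in\sK^m$. The left-hand sides in \eqref{ineq} are $S^\top Je$ and $S^\top JS$, which are nonnegative by \eqref{pos}.

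(ii) Write $\sK=\{v:N^\top v\ge\zero\}$, so that the columns of $N$ lie in $\sK^*$ and the cone constraint reads $N^\top S\ge\zero$. The KKT theorem, applied to \eqref{VQP}, gives multiplier matrices $\Lambda\ge\zero$ and $\Gamma$ with
\[
J\,(UQ+e\,c^\top)+N\Lambda\,G^\top+\Gamma H^\top=\zero,\qquad\langle N\Lambda,S\rangle=0.
\]
Put $V=JN\Lambda$ and $W=J\Gamma$. Since $J^2=I$ and $J\sK^*=\sK$, we get the vector form of \eqref{kkt}:
\begin{equation}\label{vkkt}
UQ+e\,c^\top+VG^\top+WH^\top=\zero,\qquad V\in\sK^m,\qquad\trace(V^\top JS)=0.
\end{equation}
Let $T=\begin{bmatrix}e&U&V&W\end{bmatrix}$ and $M=T^\top JT$, which extends $(x,X)$. By $UH=e\,h^\top$ and \eqref{vkkt},
\[
\begin{bmatrix}h&-H^\top&\zero&\zero\\ c&Q&G&H\end{bmatrix}T^\top=\zero,
\]
so \eqref{peq} holds. The left-hand sides in \eqref{pineq} are $V^\top Je$, $V^\top JV$, and $V^\top JS$, which are nonnegative by \eqref{pos}. The last of these has zero trace, hence zero diagonal, which is \eqref{pdiag}. For \eqref{pobj}, take the inner product of the first equation in \eqref{vkkt} with $JU$, and substitute $UG=e\,g^\top-S$ and $UH=e\,h^\top$:
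\begin{align*}
0&=\langle Q,X\rangle+c^\top x+\trace(V^\top JUG)+\trace(W^\top JUH)\\
&=\langle Q,X\rangle+c^\top x+g^\top y+h^\top z.
\end{align*}

If $J=I$, the matrices in the semidefinite constraints of \eqref{SR} and \eqref{SRp} are $\begin{bmatrix}e&U\end{bmatrix}^\top\begin{bmatrix}e&U\end{bmatrix}$ and $T^\top T$, so these constraints hold too.
\end{proof}

\subsection{From Relaxations to Vector Programs}

Next, we show that every feasible solution of \eqref{R} or \eqref{SR} has the form \eqref{xX}. The semidefinite case uses the following known lemma (see Section~\ref{lit}), whose proof we include.

\begin{lemma}\label{completion}
Every polyhedral cone $\sC\subseteq\R^r$ with $\sC\subseteq\sC^*$ is contained in a polyhedral cone $\sK$ with $\sK=\sK^*$.
\end{lemma}

\begin{proof}
Let $\sO_1,\dots,\sO_{2^r}$ be the closed orthants of $\R^r$, and define polyhedral cones
\[
\sC_0=\sC,\qquad\sC_j=\sC_{j-1}+(\sC_{j-1}^*\cap\sO_j),\qquad\sK=\sC_{2^r}.
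\]
Two vectors in the same orthant have a nonnegative inner product, so $\sC_j\subseteq\sC_j^*$ by induction on $j$. Hence $\sK\subseteq\sK^*$. Conversely, any $v\in\sK^*$ lies in some $\sO_j$. Since $\sC_{j-1}\subseteq\sK$, we have $v\in\sC_{j-1}^*\cap\sO_j\subseteq\sK$.
\end{proof}

\begin{proposition}\label{factor}
If $(x,X)$ is \eqref{R}-feasible, then \eqref{xX} holds for some $(J,\sK,e)$ satisfying \eqref{adm} and some \eqref{VQP}-feasible $U$. If $(x,X)$ is \eqref{SR}-feasible, one can take $J=I$.
\end{proposition}

\begin{proof}
With
\[
L=\begin{bmatrix}1&x^\top\\x&X\end{bmatrix},\qquad
A=\begin{bmatrix}1&g^\top\\ \zero&-G\end{bmatrix},\qquad
B=\begin{bmatrix}h^\top\\-H\end{bmatrix},
\]
the constraints \eqref{eq} and \eqref{ineq} read $LB=\zero$ and $A^\top LA\ge\zero$. It suffices to find a symmetric $J$ with $J^2=I$, a polyhedral cone $\sK$ with $\sK^*=J\sK$, and a matrix $E$ with
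\begin{equation}\label{goal}
E^\top JE=L,\qquad EB=\zero,\qquad EA\in\sK^{m+1}.
\end{equation}
Indeed, writing $E=\begin{bmatrix}e&U\end{bmatrix}$, we have $EB=e\,h^\top-UH$ and $EA=\begin{bmatrix}e&\ e\,g^\top-UG\end{bmatrix}$.

If $L\succeq\zero$, take $J=I$ and $E=L^{1/2}$. Then $EB=\zero$, since $E$ and $L$ have the same null space. As $(EA)^\top EA=A^\top LA\ge\zero$, the cone generated by the columns of $EA$ is contained in its dual, and Lemma~\ref{completion} supplies $\sK$.

For general $L$, let $P$ be the orthogonal projector onto the range of $L$, so that $PL=LP=L$ and $PB=\zero$. Let $\sC$ be the cone generated by the columns of $PA$, and take
\[
J=\begin{bmatrix}\zero&I\\I&\zero\end{bmatrix},\qquad
E=\begin{bmatrix}P\\ \frac12L\end{bmatrix},\qquad
\sK=\sC\times\sC^*.
\]
Then $\sK^*=\sC^*\times\sC=J\sK$, $E^\top JE=\frac12(PL+LP)=L$, and $EB=\zero$. The columns of $LA$ lie in $\sC^*$ because $(PA)^\top LA=A^\top LA\ge\zero$. Thus $EA\in\sK^{m+1}$, and \eqref{goal} holds.
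\end{proof}

\section{Comparison of the Relaxations}\label{Sec4}

The two propositions now give the main result, which contains Theorems 1 and 2 of~\cite{Y25}.

\begin{theorem}\label{main}
The following statements hold for every instance of \eqref{QP}.
\begin{enumerate}
\item[(i)] If $\nu^*_{\mathsf{R}}>-\infty$, then $\nu^*_{\mathsf{R+}}=\nu^*_{\mathsf{R}}$, and every optimal solution of \eqref{R} extends to an optimal solution of \eqref{Rp}.
\item[(ii)] If $\nu^*_{\mathsf{SR}}>-\infty$, then $\nu^*_{\mathsf{SR+}}=\nu^*_{\mathsf{SR}}$, and every optimal solution of \eqref{SR} extends to an optimal solution of \eqref{SRp}.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (ii). Every constraint of \eqref{SR} is implied by those of \eqref{SRp}, so $\nu^*_{\mathsf{SR}}\le\nu^*_{\mathsf{SR+}}$, and we may assume that \eqref{SR} is feasible. Let $(x,X)$ be any feasible solution. By Proposition~\ref{factor}, it comes from a feasible solution $U$ of some program \eqref{VQP} with $J=I$. By Proposition~\ref{gram}(i), this program is bounded below by $\nu^*_{\mathsf{SR}}$.

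It therefore has a minimizer $\hat U$. If $(x,X)$ is optimal for \eqref{SR}, we take $\hat U=U$, and otherwise we obtain $\hat U$ from the Frank--Wolfe theorem. Proposition~\ref{gram}(ii) turns $\hat U$ into an \eqref{SRp}-feasible $M$ with objective value at most $\frac12\langle Q,X\rangle+c^\top x$. Taking the infimum over $(x,X)$ gives $\nu^*_{\mathsf{SR+}}\le\nu^*_{\mathsf{SR}}$. When $(x,X)$ is optimal, $M$ extends $(x,X)$ and is optimal for \eqref{SRp}.

The same argument, with \eqref{R} and \eqref{Rp} in place of \eqref{SR} and \eqref{SRp} and without the requirement $J=I$, proves (i).
\end{proof}

A finite RLT bound is always attained, since \eqref{R} is a linear program. The next example shows that a finite SDP-RLT bound need not be, even under the standing assumption of~\cite{Y25}. Theorem~\ref{main}(ii) thus covers instances that~\cite[Theorem 2]{Y25} does not.

\begin{example}\label{ex}
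Let $n=m=4$, $p=0$, $G=-I$, $g=\zero$, and
\[
\mathsf{q}(x)=(x_3-x_1-1)^2+(x_4-x_2-1)^2+x_3x_4-2.
\]
The feasible solutions of \eqref{SR} are given by the Gram matrices of vectors $e,u_1,\dots,u_4$ with $\|e\|=1$ and pairwise nonnegative inner products. The objective value is
\[
\|u_3-u_1-e\|^2+\|u_4-u_2-e\|^2+u_3^\top u_4-2\ \ge\ -2.
\]
Equality would require $0=u_3^\top u_4=(u_1+e)^\top(u_2+e)\ge1$, so it never holds. Now let $0<\epsilon\le\frac12$ and $\tau=1/(2\epsilon)$, and take
\[
\begin{bmatrix}e&u_1&u_2&u_3&u_4\end{bmatrix}=
\begin{bmatrix}1&0&0&1&1\\0&\tau&\epsilon&\tau&-\epsilon\\0&\epsilon&\tau&-\epsilon&\tau\end{bmatrix}.
\]
Each inner product of two distinct columns equals $0$, $1$, or $\tau^2-\epsilon^2>0$, and the objective value is $8\epsilon^2-2$. Hence $\nu^*_{\mathsf{SR}}=-2$, and this value is not attained. By Theorem~\ref{main}, $\nu^*_{\mathsf{SR+}}=-2$ as well.
\end{example}

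\section{Concluding Remarks}\label{Sec5}

The feasible region of each of \eqref{R} and \eqref{SR} is covered by images of feasible regions of ordinary quadratic programs, and minimizers of these programs already satisfy the relaxed KKT conditions. This is why imposing those conditions cannot raise a finite bound.

Finiteness is used only to ensure that the minimizers exist, and it cannot be dropped. For the problem of minimizing $-x$ subject to $x\ge0$, both \eqref{R} and \eqref{SR} are unbounded, while \eqref{Rp} and \eqref{SRp} are infeasible. Other possibilities in the unbounded case are described in~\cite[Section 3.4]{Y25}.

The cone built in Lemma~\ref{completion} may have very many generators. This does not affect the proof, but for computing an extension from a known primal-dual optimal pair, the explicit formulas of~\cite{Y25} are preferable.

\end{document}
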